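# Asymmetric serial consensus: memoryless pairwise protocols achieve robust scalable performance exactly up to order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial consensus coordinates identical $n$th-order integrators from local relative measurements, with a transient bound that does not depend on the network. This bound relies on an exact model. We ask whether it can be kept when each agent has an unknown, time-varying input gain in a known positive interval, as vehicles of unknown mass do. For double integrators it can. We give an explicit piecewise linear protocol that uses the same signals as serial consensus, but whose gains depend on the signs of the errors. For any prescribed gain interval, it satisfies the nominal bound, with the same constant, on every directed graph. It converges exponentially whenever the graph has a spanning tree. We then prove a converse for memoryless protocols that sum a fixed Lipschitz function of state differences over the neighbors. Suppose that a uniform transient bound and exponential convergence are required on all weighted graphs with a spanning tree. Then an arbitrarily small time-varying gain uncertainty rules out every such protocol of order three or higher. At order two, it rules out all that are odd or differentiable at the origin. A case study treats leader maneuvers and load disturbances in heterogeneous vehicle formations.

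## I. Introduction

A controller for a large formation should work regardless of how many vehicles join it. With only relative measurements, this is hard to achieve. Identical linear predecessor-following controllers amplify errors along a constant-spacing string [1], and related obstructions hold for much wider controller classes [2], [3]. Conventional consensus protocols of order three and higher become unstable as sparse networks grow [4].

Hansson and Tegling addressed these problems with *serial consensus* [5], whose closed loop is
$$\Big(\prod_{k=1}^n (sI+p_kL)\Big)X(s)=0,$$
where $L$ is a graph Laplacian. For distinct $p_k>0$, they showed that the largest local error never exceeds a fixed multiple of the largest initial one, on any graph. This *scalable performance* was proved for $n=2$ in [6]. It was extended to all $n$ in [7], where the case $n=3$ yields a PI controller for vehicle formations.

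The proof in [7] diagonalizes the closed loop into $n$ first-order consensus systems. This requires all agents to have exactly the nominal input gain. Real vehicles differ in mass, and they respond differently to throttle and brake. It is therefore natural to ask whether scalable performance can be achieved robustly at all.

We are not aware of an earlier answer. The robustness results of [5] concern stability. The compositional design of [8] allows nonlinear and time-varying protocols, but its agents are identical integrators and its conclusion is asymptotic consensus. Adaptive protocols achieve consensus on directed graphs despite unknown inertias [9], [10], without a transient bound that is uniform over graphs. Length-independent bounds for heterogeneous platoons are available when the vehicles know a reference trajectory [11], use their absolute velocity and a time headway [12], or have individually tuned controllers [13].

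Here, we answer the question for memoryless protocols with the information structure of serial consensus. The agents are $x_i^{(n)}=b_i(t)u_i$, with unknown gains $b_i(t)\in[1,\kappa]$.

- For $n=2$ and any $\kappa$, an explicit piecewise linear protocol satisfies the transient bound of [6], [7] on every directed graph. The constant is unchanged, and it can be made arbitrarily close to one (Theorem 1).
- Consider protocols that sum a Lipschitz function of state differences over the neighbors, and require exponential convergence as well as a uniform bound on all weighted graphs with a spanning tree. For any $\kappa>1$, no such protocol exists if $n\ge3$. If $n=2$, the function can be neither odd nor differentiable at the origin (Theorem 3).

Within this class, robustness at order two thus requires an asymmetry between accelerating and braking. Furthermore, the third state introduced by the PI design of [7], which is harmless in the nominal model, removes the possibility of a robust bound.

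The positive result uses invariant polygons, a classical tool for reaction–diffusion systems and robust control [14], [15], and standard arguments for consensus inequalities [16], [17]. The negative result studies a set that is closed under merging two points, an idea borrowed from Burkholder's method for martingale transforms [18].

Section II introduces the model, and Section III contains the main theorems. Section IV applies them to vehicle formations, and Section V gives examples. Section VI discusses limitations.

## II. Preliminaries

### A. Definitions and network model

A graph $\mathcal G$ on $N$ nodes is given by weights $w_{ij}\geq0$, with $w_{ij}>0$ when agent $i$ receives information from agent $j$. Its Laplacian is $L=D-W$, so that $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$. We use this formula also when the $y_i$ are vectors. The graph has a spanning tree if some node, a *root*, has a directed path to every other node.

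Throughout, $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm. For a collection $\xi=(\xi_1,\dots,\xi_N)$ of vectors, we write
$$\|\xi\|=\max_i\|\xi_i\|,\qquad \operatorname{osc}\xi=\max_{i,j}\|\xi_i-\xi_j\|.$$

The agents obey
$$x_i^{(n)}=b_i(t)u_i. \tag{1}$$
The gains $b_i$ are *admissible* if they are measurable and take values in $[1,\kappa]$. Any compact positive interval can be brought to this form by scaling $u_i$. The model covers unknown masses and sector-bounded actuator nonlinearities. Differential equations and inequalities are understood to hold almost everywhere.

### B. Pairwise protocols

Following [7], agent $i$ is assigned the state
$$\xi_i=\big((L^{n-1}x)_i,\ (L^{n-2}\dot x)_i,\ \dots,\ x_i^{(n-1)}\big)^\top\in\mathbb R^n .$$
For $n=2$, its entries are the local position error $e_i=(Lx)_i$ and the velocity $v_i=\dot x_i$.

**Definition 1 (Pairwise protocol).** A pairwise protocol of order $n$ is a control law
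$$u_i=\sum_jw_{ij}f(\xi_i-\xi_j), \tag{2}$$
where $f:\mathbb R^n\to\mathbb R$ is Lipschitz, $f(0)=0$, and $f$ is the same for all agents and graphs.

Such a law needs only relative measurements and messages from neighbors. Serial consensus is the linear case $f(\delta)=-\sum_{k=0}^{n-1}a_k\delta_{k+1}$, where $\prod_k(s+p_k)=s^n+\sum_{k<n}a_ks^k$.

Let $J\delta=(\delta_2,\dots,\delta_n,0)^\top$ and $B=(0,\dots,0,1)^\top$. The closed loop is
$$\dot\xi_i=\sum_jw_{ij}F_{b_i(t)}(\xi_i-\xi_j),\qquad F_b(\delta)=J\delta+bBf(\delta). \tag{3}$$
We will also use the *aggregated* form
$$u_i=f\big((L\xi)_i\big), \tag{4}$$
for which $\dot\xi_i=F_{b_i(t)}((L\xi)_i)$. The two forms agree if $f$ is linear. They also agree on a directed string with unit weights.

### C. Robust scalable performance

**Definition 2 (Robust scalable performance).** A protocol achieves robust scalable performance if the following hold on every graph with a spanning tree, for all admissible gains and all initial conditions of (1).

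- **(P1)** $\sup_{t\ge0}\|\xi(t)\|\le\alpha\|\xi(0)\|$, where $\alpha$ does not depend on the graph.
- **(P2)** $\operatorname{osc}\xi(t)\le Ke^{-\lambda t}\operatorname{osc}\xi(0)$, where $K,\lambda>0$ may depend on the graph.

None of the constants may depend on the gains $b_i(\cdot)$ or on the initial condition.

For $\kappa=1$, (P1) is the scalable performance of [7]. Some convergence requirement must be added, since otherwise a protocol would not need to correct position errors at all. Under (P2), $\dot\xi$ decays exponentially, so all $\xi_i$ tend to a common limit.

Equation (3) makes sense for every initial value in $\mathbb R^{nN}$, and adding the same vector to all $\xi_i$ maps solutions to solutions. Let $\omega\ge0$ satisfy $\omega^\top L=0$ and $\omega^\top\mathbf 1=1$. The zero eigenvalue of $L$ is simple, so $\operatorname{im}L^k=\{y:\omega^\top y=0\}$ for $k\ge1$. Hence $\xi$ comes from a state of (1) exactly when the first $n-1$ entries of $\sum_i\omega_i\xi_i$ vanish. This has two consequences.

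First, (P2) implies $Lx^{(k)}\to0$ for $0\le k<n$, which is consensus of order $n$. Second, any initial value of (3) becomes realizable after subtracting its weighted mean. Thus (P2) extends to all initial values of (3), and so does (P1) with $2\alpha+1$ in place of $\alpha$.

## III. Main Results

### A. A robust protocol of order two

Second-order serial consensus can be written as
$$f(\delta)=-p_1\delta_2-p_2(p_1\delta_1+\delta_2).$$
For $b=1$, each of the quantities $p_ke_i+v_i$ obeys a maximum and a minimum principle. Neither has any margin. On the line $p_1\delta_1+\delta_2=0$ we have $(p_1,1)F_b(\delta)=(1-b)p_1\delta_2$, which takes both signs when $b\ne1$.

We keep the serial structure, but let each gain depend on the sign of the signal that it multiplies. Given $\kappa\geq 1$ and $0<p_1<p_2$, set
$$q_1=\frac{p_1}{8\kappa},\qquad q_2=4\kappa p_2,\qquad k_1=\frac{q_1}{4\kappa},\qquad k_2=2q_2,$$
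$$\varphi(y)=\max\Big(2y,\frac{y}{2\kappa}\Big),\qquad \psi(y)=\min(k_1y,k_2y).$$
We define *asymmetric serial consensus* by
$$f=\min(f_{p_1},f_{p_2}),\qquad f_p(\delta)=-p\,\varphi(\delta_2)-\psi(p\delta_1+\delta_2). \tag{5}$$
This function is continuous, piecewise linear and positively homogeneous.

**Theorem 1.** *Let $n=2$, and use (5) in either (2) or (4). On every graph and for all admissible gains,*
$$\sup_{t\ge0}\|\xi(t)\|\le\frac{p_1+p_2+2\max(1,p_1p_2)}{p_2-p_1}\,\|\xi(0)\|. \tag{6}$$
*If the graph has a spanning tree, then (P2) also holds. The protocol therefore achieves robust scalable performance.*

The constant in (6) is the one obtained in [6] and [7, Example 1] for identical agents. It does not depend on $\kappa$, and it tends to one as $p_1=1/p_2\to0$.

The proof uses a quadrilateral whose upper and lower edges have different slopes. Its outer normals are the row vectors
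$$\mathcal L=\{(p_1,1),\ (p_2,1),\ -(q_1,1),\ -(q_2,1)\}.$$
Giving up parallel edges creates the margin that the linear protocol lacks.

**Lemma 2.** *For $f$ in (5), there are $\varepsilon>0$ and $0<\gamma_-\le\gamma_+$, depending only on $p_1,p_2,\kappa$, such that*
$$\ell F_b(\delta)+\varepsilon\|\delta\|\le\gamma(-\ell\delta),\qquad \gamma(y):=\max(\gamma_-y,\gamma_+y), \tag{7}$$
*for all $\ell\in\mathcal L$, $b\in[1,\kappa]$ and $\delta\in\mathbb R^2$.*

*Proof.* We first show that
$$\delta\ne0,\quad \ell\delta\ge0\quad\Longrightarrow\quad \ell F_b(\delta)<0. \tag{8}$$
For $p\in\{p_1,p_2\}$, write $y=p\delta_1+\delta_2$.

Let $\ell=(p,1)$, so that $y\ge0$. Since $f\le f_p$,
$$\ell F_b(\delta)\le p\delta_2-bp\varphi(\delta_2)-bk_1y\le-\tfrac p2|\delta_2|-k_1y<0 .$$

Next, let $\ell=-(q,1)$ with $q\in\{q_1,q_2\}$. We must show that $q\delta_2+bf_p(\delta)>0$ for both values of $p$. The hypothesis $q\delta_1+\delta_2\le0$ is equivalent to $y\le(1-p/q)\delta_2$. If $\delta_2=0$, then $y<0$ and $f_p(\delta)>0$. Otherwise, we may assume $\delta_2=\pm1$ by homogeneity. Since $\psi$ is increasing, the four cases give the following bounds.

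| $q$ | $\delta_2$ | bound on $y$ | bound on $f_p(\delta)$ |
|---|---|---|---|
| $q_1$ | $1$ | $y\le-7$ | $f_p\ge-2p+7k_2>0$ |
| $q_1$ | $-1$ | $y\le p/q_1$ | $f_p\ge\frac p{2\kappa}-\frac p{4\kappa}\ge2q_1$ |
| $q_2$ | $1$ | $y\le1$ | $f_p\ge-2p-k_1\ge-\frac{3q_2}{4\kappa}$ |
| $q_2$ | $-1$ | $y\le-3/4$ | $f_p\ge\frac34k_2=\frac32q_2$ |

In each row, $q\delta_2+bf_p>0$ for all $b\in[1,\kappa]$. This proves (8).

By compactness, there are $c,\tau>0$ such that $\ell F_b(\delta)\le-c$ whenever $\|\delta\|=1$ and $\ell\delta\ge-\tau$. For such $\delta$, (7) holds with $\varepsilon=c/2$ and $\gamma_-=c/(2+2q_2)$. For the remaining unit vectors, the right side of (7) is at least $\gamma_+\tau$, so it suffices to take $\gamma_+$ large. Homogeneity gives (7) for all $\delta$. ∎

*Proof of Theorem 1.* Fix $\ell\in\mathcal L$ and let $\eta_i=\ell\xi_i$. For the pairwise form, Lemma 2 gives
$$\dot\eta_i\le\sum_jw_{ij}\,\gamma(\eta_j-\eta_i). \tag{9}$$
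For the aggregated form, it gives $\dot\eta_i\le\gamma(-(L\eta)_i)$. This also implies (9), because $\gamma$ is sublinear. The right side of (9) is nonpositive at every index where $\eta_i$ is largest. Hence $M_\ell(t)=\max_i\ell\xi_i(t)$ is nonincreasing.

Let $R=\|\xi(0)\|$. For $k=1,2$ and all $t\geq0$, we obtain
$$p_ke_i+v_i\le(1+p_k)R,\qquad q_ke_i+v_i\ge-(1+q_k)R .$$
Each $p_k$ is a convex combination of $q_1$ and $q_2$. Therefore $y_k=p_ke_i+v_i$ satisfies $|y_k|\le(1+p_k)R$. The bound (6) now follows from
$$e_i=\frac{y_2-y_1}{p_2-p_1},\qquad v_i=\frac{p_2y_1-p_1y_2}{p_2-p_1}.$$
The same two observations show that, for some $C_0=C_0(p_1,p_2)$,
$$\|\delta\|\le C_0\max_{\ell\in\mathcal L}\ell\delta\qquad\text{for all }\delta\in\mathbb R^2. \tag{10}$$

Suppose now that $r$ is a root, and set $s_i(t)=M_\ell(0)-\eta_i(t)\ge0$. Since $\gamma(s_i-s_j)\le\gamma_+s_i-\gamma_-s_j$, (9) gives the entrywise inequality
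$$\dot s\ge Qs,\qquad Q=\gamma_-W-\gamma_+D.$$
The off-diagonal entries of $Q$ are nonnegative, so $s(1)\ge e^{Q}s(0)$. Column $r$ of $e^Q$ is positive, because $r$ reaches every node. Let $\theta\in(0,1)$ be a lower bound on its entries. Then
$$M_\ell(1)\le M_\ell(0)-\theta\big(M_\ell(0)-\ell\xi_r(0)\big). \tag{11}$$

Since $q_1<(p_1+p_2)/2<q_2$, there are $c_\ell>0$ with $\sum_\ell c_\ell\ell=0$. Define
$$V=\sum_\ell c_\ell M_\ell=\sum_\ell c_\ell\max_i\ell(\xi_i-\xi_r).$$
Each maximum on the right is nonnegative. By (10), $V$ is therefore bounded above and below by positive multiples of $\operatorname{osc}\xi$. The function $V$ is nonincreasing, and summing (11) gives $V(1)\le(1-\theta)V(0)$. The same estimate holds on every unit time interval, which proves (P2). ∎

The argument also covers $n=1$, with $f(\delta)=-\delta$ and $\mathcal L=\{1,-1\}$.

### B. The limit at order two

The protocol (5) is neither odd nor differentiable at the origin. Our second theorem shows that both features are necessary, and that no pairwise protocol works at a higher order.

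**Theorem 3.** *Let $\kappa>1$. A pairwise protocol (2) does not achieve robust scalable performance if*

*(a) $n\ge3$, or*

*(b) $n=2$ and $f$ is odd or differentiable at the origin.*

*Consequently, a pairwise protocol with robust scalable performance exists if and only if $n\le2$.*

The idea is to study the set of values on which some network can agree. When two networks are joined by weak links, the uncertain gains can displace their common limit by an amount proportional to their initial disagreement. We show that this pushes the set beyond any boundary.

For Lemmas 4–6, assume that (3) satisfies (P1) and (P2) for all initial values, as Section II-C permits. Let $\Lambda$ be a common Lipschitz constant of $f$ and the maps $F_b$. We start with a standard perturbation estimate.

**Lemma 4.** *For each graph with a spanning tree, there are $\nu_0,K',\lambda'>0$ with the following property. Suppose that the gains are admissible and*
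$$\dot\xi_i=\sum_jw_{ij}F_{b_i}(\xi_i-\xi_j)+r_0(t)+r_i(t),$$
*where $r_0$ is locally integrable and $\|r_i\|\le\nu_0\operatorname{osc}\xi$ for $i\geq1$. Then $\operatorname{osc}\xi(t)\le K'e^{-\lambda't}\operatorname{osc}\xi(0)$.*

*Proof.* Subtracting $\int_0^tr_0$ from every $\xi_i$ removes $r_0$. Choose $T$ with $Ke^{-\lambda T}\le1/4$, and let $\nu_0\le1$. On $[0,T]$, Gronwall's inequality first gives $\operatorname{osc}\xi(t)\le C\operatorname{osc}\xi(0)$. It then shows that $\xi$ stays within $C'\nu_0\operatorname{osc}\xi(0)$ of the unperturbed solution. Here $C$ and $C'$ do not depend on $\nu_0$, the gains or the solution. For small $\nu_0$, we obtain $\operatorname{osc}\xi(T)\le\frac12\operatorname{osc}\xi(0)$, and we iterate. ∎

The displacement is produced by the two-agent system
$$\dot\xi_1=F_{b_1}(\xi_1-\xi_2),\qquad \dot\xi_2=\mu F_{b_2}(\xi_2-\xi_1). \tag{12}$$

**Lemma 5.** *There are $\mu,c,C>0$ with the following property. For every $\delta_0\ne0$, one can choose $\delta\in\{\delta_0,-\delta_0\}$, admissible gains, and a number $\rho$ with*
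$$c\|\delta\|\le|\rho|\le C\|\delta\|,$$
*such that, for every $\zeta\in\mathbb R^n$, the solution of (12) from $(\zeta+\delta,\zeta)$ converges to the common value*
$$\zeta+\frac{\mu}{1+\mu}\delta+\rho B .$$

*Proof.* We take $b_1\equiv1$. All constants below are independent of $\delta_0$.

*Step 1: the protocol of agent 2 must respond.* Let $y^\pm$ solve $\dot y=Jy+Bf(y)$ with $y^\pm(0)=\pm\delta_0$. This is the equation for $\xi_1-\xi_2$ when $\mu=0$, so (P2) gives $\|y^\pm(t)\|\le Ke^{-\lambda t}\|\delta_0\|$. Since $J$ is nilpotent, we can fix $T$ with $Ke^{-\lambda T}\|e^{-JT}\|\le1/2$. Let
$$I=\int_0^T\big(|f(-y^+)|+|f(-y^-)|\big)\,dt,\qquad z=y^++y^- .$$
The Lipschitz property gives
$$|f(y^\pm)|\le|f(-y^\mp)|+\Lambda\|z\|. \tag{13}$$
We have $\dot z=Jz+B(f(y^+)+f(y^-))$ and $z(0)=0$. By (13) and Gronwall's inequality, $\|z\|\le C_1I$ on $[0,T]$. Using (13) again gives $\int_0^T|f(y^+)|\,dt\le C_2I$. Variation of constants yields
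$$\delta_0=e^{-JT}y^+(T)-\int_0^Te^{-Jt}Bf(y^+)\,dt,$$
so $\|\delta_0\|\le\frac12\|\delta_0\|+C_3I$. Thus one of the two trajectories, which we call $y_0$, satisfies
$$\int_0^\infty|f(-y_0)|\,dt\ge c_1\|\delta_0\| \tag{14}$$
with $c_1=1/(4C_3)$. We set $\delta=y_0(0)$.

*Step 2: the gain of agent 2 moves the limit.* Let $\mu>0$ and $y=\xi_1-\xi_2$. The terms containing $J$ cancel in
$$\frac{d}{dt}(\mu\xi_1+\xi_2)=\mu B\big(f(y)+b_2f(-y)\big).$$
The limit therefore has the stated form, with
$$\rho=\frac{\mu}{1+\mu}I_\mu(b_2),\qquad I_\mu(b_2)=\int_0^\infty\big(f(y)+b_2f(-y)\big)\,dt .$$
Define $I_0(b_2)$ by the same integral with $y=y_0$. Let $\beta^\pm(t)=\kappa$ when $\pm f(-y_0(t))>0$, and $\beta^\pm(t)=1$ otherwise. By (14),
$$I_0(\beta^+)-I_0(\beta^-)\ge(\kappa-1)c_1\|\delta\|. \tag{15}$$

Lemma 4, applied to the graph with a single edge, gives $\|y(t)\|\le K'e^{-\lambda't}\|\delta\|$ for all small $\mu$. On each fixed interval $[0,T']$, Gronwall's inequality gives $\|y-y_0\|\le C(T')\mu\|\delta\|$. Together, these show that
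$$|I_\mu(b_2)-I_0(b_2)|/\|\delta\|\to0\qquad\text{as }\mu\to0,$$
uniformly in $\delta$ and $b_2$. Fix $\mu>0$ so small that this ratio is at most $(\kappa-1)c_1/4$. By (15), one of the gains $\beta^\pm$ gives $|I_\mu|\ge(\kappa-1)c_1\|\delta\|/4$. The upper bound on $|\rho|$ follows from the exponential decay of $y$. ∎

Call $\zeta\in\mathbb R^n$ *attainable* if it is the common limit of a solution of (3) with $\|\xi(0)\|\le1$, for some graph with a spanning tree and some admissible gains. Let $\Omega$ be the closure of the set of attainable points. Constant solutions and (P1) give
$$[-1,1]^n\subseteq\Omega\subseteq[-\alpha,\alpha]^n. \tag{16}$$
The next lemma shows that entire networks can play the roles of the two agents in (12).

**Lemma 6.** *Let $\zeta_1,\zeta_2\in\Omega$ and $\mu>0$. If the solution of (12) from $(\zeta_1,\zeta_2)$ converges to $\zeta_*$ for some admissible gains $\beta_1,\beta_2$, then $\zeta_*\in\Omega$.*

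*Proof.* Fix $\epsilon>0$, and choose a time $S$ at which both agents of (12) are within $\epsilon$ of $\zeta_*$. By continuous dependence, we can replace $\zeta_1,\zeta_2$ by nearby attainable points so that both agents are within $2\epsilon$ of $\zeta_*$ at time $S$. Let $\zeta_k$ be attained on the graph $\mathcal G_k$, and pick a node $i_k$ in $\mathcal G_k$.

Form the disjoint union of the two graphs. Add an edge of weight $\nu$ from $i_2$ to every node of $\mathcal G_1$, and an edge of weight $\nu\mu$ from $i_1$ to every node of $\mathcal G_2$. The new graph has $i_1$ as a root. Use the initial values that attain $\zeta_1$ and $\zeta_2$, and use the corresponding gains up to a time $T$. For $t>T$, give every node of $\mathcal G_k$ the gain $\beta_k(\nu(t-T))$.

Let $\epsilon'>0$. By taking first $T$ large and then $\nu$ small, we ensure that at time $T$ every node of $\mathcal G_k$ is within $\epsilon'$ of $\zeta_k$.

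Let $o_k(t)$ be the oscillation within $\mathcal G_k$. For $t>T$, the new edge contributes
$$\nu F_{\beta_1}(\xi_i-\xi_{i_2})=\nu F_{\beta_1}(\xi_{i_1}-\xi_{i_2})+r_i,\qquad\|r_i\|\le\nu\Lambda o_1,$$
to the equation of a node $i$ of $\mathcal G_1$. The first term on the right is common to all these nodes. The same holds for $\mathcal G_2$, with $\nu\mu$ in place of $\nu$. For small $\nu$, Lemma 4 therefore gives
$$o_k(t)\le2K'\epsilon'e^{-\lambda'(t-T)},\qquad t\ge T,$$
with constants independent of $\epsilon'$, $T$ and $\nu$.

It follows that the edges within $\mathcal G_k$ contribute to $\dot\xi_{i_k}$ a term whose norm has integral at most $K''\epsilon'$ over $[T,\infty)$. In the time variable $\nu(t-T)$, the pair $(\xi_{i_1},\xi_{i_2})$ thus solves (12), up to an initial error $\epsilon'$ and a forcing of total integral at most $K''\epsilon'$. By Gronwall's inequality, its distance from the solution of (12) on $[0,S]$ is at most $K'''\epsilon'$. Neither $K''$ nor $K'''$ depends on $\epsilon'$, $T$ or $\nu$.

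For small $\epsilon'$, all nodes are therefore within $3\epsilon$ of $\zeta_*$ at time $T+S/\nu$. Applying (P1) to $\xi_i-\zeta_*$ from that time onward shows that the common limit is within $3\alpha\epsilon$ of $\zeta_*$. This limit is attainable, and $\epsilon$ was arbitrary. ∎

*Proof of Theorem 3.* Let $n\ge2$, and suppose that the protocol achieves robust scalable performance.

*Step 1: touching $\Omega$ from inside.* Write the points of $\mathbb R^n$ as $(z,s)\in\mathbb R^{n-1}\times\mathbb R$, and let $|z|$ be the Euclidean norm. Consider the caps
$$E_h=\{(z,s):0\le s\le h(1-4|z|^2)\}.$$
By (16), $h_*=\sup\{h:E_h\subseteq\Omega\}$ lies in $[1,\alpha]$. Since $\Omega$ is closed, $E_{h_*}\subseteq\Omega$.

Take points of $E_h\setminus\Omega$ as $h\downarrow h_*$. They lie outside both $E_{h_*}$ and the unit cube. A subsequence therefore converges to a point $\zeta^+=(z^+,s^+)$ with
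$$s^+=h_*(1-4|z^+|^2)\ge1,$$
and this point is not interior to $\Omega$. Let $\ell^+=(8h_*(z^+)^\top,\,1)$, so that $\ell^+B=1$. The same construction for $-\Omega$ gives, after a change of sign, a point $\zeta^-$ that is not interior to $\Omega$ and a row vector $\ell^-$ with $\ell^-B=-1$. Expanding the quadratic that defines the cap shows that
$$\|y\|<1,\quad\ell^\pm y<-4\alpha n\|y\|^2\quad\Longrightarrow\quad\zeta^\pm+y\in\operatorname{int}\Omega. \tag{17}$$

*Step 2: a common tangent direction is impossible.* Suppose that $\ker\ell^+\cap\ker\ell^-\ne\{0\}$. Take $\delta_0\neq0$ in this intersection, and let $\delta$ and $\rho$ be given by Lemma 5. Let $\sigma\in\{+,-\}$ be the sign of $\rho$, and set
$$\zeta_2=\zeta^\sigma-\frac{\mu}{1+\mu}\delta-\rho B,\qquad\zeta_1=\zeta_2+\delta .$$
For $k=1,2$,
$$\ell^\sigma(\zeta_k-\zeta^\sigma)=-|\rho|\le-c\|\delta\|,\qquad\|\zeta_k-\zeta^\sigma\|\le(1+C)\|\delta\| .$$
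If $\delta_0$ is small enough, (17) shows that both $\zeta_1$ and $\zeta_2$ are interior to $\Omega$.

By Lemma 5, the solution of (12) from $(\zeta_1+y,\zeta_2+y)$ converges to $\zeta^\sigma+y$. Lemma 6 then gives $\zeta^\sigma+y\in\Omega$ for all small $y$. This contradicts the fact that $\zeta^\sigma$ is not interior to $\Omega$.

*Step 3: conclusion.* If $n\ge3$, any two hyperplanes through the origin share a nonzero vector. This proves (a).

If $f$ is odd, then $\Omega=-\Omega$, so we may take $\ell^-=-\ell^+$. The two kernels then coincide, and they are nontrivial for $n=2$.

Finally, let $f$ be differentiable at the origin. The functions $f(r\,\cdot)/r$, $r>0$, satisfy (P1) and (P2) with the same constants as $f$. They have a common Lipschitz constant, and as $r\to0$ they converge locally uniformly to a linear function. The solutions converge on bounded time intervals, so this linear function also satisfies (P1) and (P2). It is odd, which has just been excluded. This proves (b). ∎

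The dimension count in Step 3 explains the threshold. In the plane, the top and bottom of a set can be bounded by lines with no common direction, and Theorem 1 uses exactly this freedom. In three or more dimensions, it is not available.

We add three remarks on the scope of Theorem 3.

- The last part of the proof also excludes the aggregated form (4), for all $n\ge2$, if $f$ is differentiable at the origin. The two forms have the same linearization.
- Restricting the graphs to $D_{ii}\le1$ does not help, since scaling all weights only rescales time in (3).
- For positively homogeneous $f$, including linear $f$, (P2) can be weakened to $\operatorname{osc}\xi(t)\to0$ for every solution. Indeed, if (P1) holds and (P2) fails on some graph, there are solutions with $\operatorname{osc}\xi(0)=1$ and $\operatorname{osc}\xi(t)\geq1/(4\alpha)$ on arbitrarily long intervals. Since (3) is affine in the gains, a weak-$*$ limit of the gains yields a solution that never reaches consensus.

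## IV. Case Study: Formations of Heterogeneous Vehicles

Let vehicle 1 be a leader that receives no information and has a directed path to every other vehicle. Given desired offsets $x^\star$ and a reference velocity $v_{\rm ref}$, let
$$e=L(x-x^\star),\qquad v=\dot x-v_{\rm ref}\mathbf 1,\qquad \xi_i=(e_i,v_i)^\top.$$
The followers use the aggregated form of (5):
$$\ddot x_i=b_i(t)f\big((Le)_i,(Lv)_i\big)+d_i(t),\qquad i\ge2, \tag{18}$$
where $d_i$ is a disturbance. Each vehicle measures relative positions and velocities, and sends the single number $e_i$ to its followers. This is the same signaling as in second-order serial consensus. The followers do not need to know $v_{\rm ref}$.

### A. Leader maneuvers and disturbances

Let $h\geq0$ be the solution of $h_1=0$ and $(Lh)_i=1$ for $i\ge2$, and set $H=\max_ih_i$. This number measures the depth of the formation. For a directed string with unit weights, $H=N-1$.

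**Theorem 7.** *Let $\varepsilon$ and $\gamma_-$ be as in Lemma 2, and let $0\le\lambda\le\lambda_H:=\gamma_-/(4H)$. Suppose that the gains are admissible, $|v_1(t)|\le\bar v$, and*
$$|d_i(t)|\le\varepsilon\|(L\xi)_i(t)\|+\bar d\,e^{-\lambda t},\qquad i\geq2 .$$
*Then the solutions of (18) satisfy*
$$\|\xi(t)\|\le C\big(\bar v+e^{-\lambda_Ht}\|\xi(0)\|+H\bar d\,e^{-\lambda t}\big), \tag{19}$$
*where $C$ depends only on $p_1,p_2,\kappa$.*

See the appendix for the proof. The first term of (19) says that arbitrary bounded maneuvers of the leader cause errors that are bounded independently of the formation. The second gives a settling time proportional to $H$. The third, with $\lambda=0$, covers persistent time-varying loads, with a gain proportional to $H$. Small errors proportional to the controller's input, such as those from fine logarithmic quantization, are absorbed by the term with $\varepsilon$.

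### B. Integral action

The PI controller of [7] adds the state $\dot z=Le$. With uncertain gains and no load, the variables $(z_i,e_i,v_i)$ obey (3) with $n=3$. By Theorem 3, no pairwise feedback from these three variables achieves robust scalable performance, even if it is nonlinear.

Constant loads can nevertheless be rejected if the masses are constant and the integral gain may depend on an upper bound for $H$. Let the followers obey $m_i\ddot x_i=u_i+g_i$, with unknown constants $m_i\in[1/\kappa,1]$ and $g_i\in\mathbb R$. Consider
$$u_i=f\big((L\xi)_i\big)+z_i,\qquad\dot z_i=k_If\big((L\xi)_i\big),\qquad z_i(0)=0. \tag{20}$$
These integrators require no additional messages.

**Theorem 8.** *There are $c,C'>0$, depending only on $p_1,p_2,\kappa$, with the following property. If the leader drives at $v_{\rm ref}$ and $0<k_I\le c/H$, then (20) gives*
$$\|\xi(t)\|\le C'\big(\|\xi(0)\|+H\|g\|\big)e^{-k_It/2}.$$

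The proof is also in the appendix. For a string driving uphill, this bound is of order $N$, as is the bound for identical vehicles in [7, Example 3].

## V. Examples

The following figures are guarantees derived from the proofs above, not simulation results.

### A. A string starting from rest

**Example 1.** Suppose that the masses may differ by a factor $\kappa=2$. Take $p_1=1/3$ and $p_2=3$, as in [7]. Then $q_1=1/48$, $q_2=24$, $k_1=1/384$ and $k_2=48$, and the constant in (6) equals $2$.

Consider a directed string with unit weights. The leader drives at $10$ m/s, and the followers start at rest with correct spacing. The monotonicity of the four functions $M_\ell$ gives
$$0\le p_ke_i+\dot x_i\le10,\qquad k=1,2 .$$
Hence no spacing error exceeds $10/(p_2-p_1)=3.75$ m, and no speed exceeds $11.25$ m/s. This holds for any number of vehicles and any admissible gains. In particular, a desired gap larger than $3.75$ m excludes collisions.

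### B. Sampled implementation

**Example 2.** Let the gains be constant, and let the inputs be held over synchronous sampling intervals of length $\tau$. Set $\tilde x=x-\tau\dot x/2$ and $\tilde\xi_i=((L\tilde x)_i,\dot x_i)^\top$, and apply $u_i=f((L\tilde\xi)_i)$. The exact discretization is
$$\tilde\xi_i^{\,+}=\tilde\xi_i+\tau F_{b_i}\big((L\tilde\xi)_i\big).$$
For $\eta_i=\ell\tilde\xi_i$ and $M=\max_j\eta_j$, Lemma 2 gives
$$\eta_i^+\le\eta_i+\tau\gamma_+D_{ii}(M-\eta_i).$$
If $\tau\gamma_+\max_iD_{ii}\le1$, the four maxima are nonincreasing, and (6) holds for $\tilde\xi$ at the sampling instants. The admissible sampling period thus depends on the largest weighted degree, but not on the number of vehicles.

## VI. Discussion and Future Directions

Scalable performance of double-integrator formations does not require identical vehicles or an exact input gain. Sign-dependent gains preserve the nominal bound for any prescribed gain interval. Among pairwise protocols, this is possible only with an asymmetric, nonsmooth function, and only up to order two. The price of a large interval is a large spread in the controller gains. The constants in (5) were chosen to keep the proof short, and we have not optimized them.

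Theorem 3 uses time-varying gains and graphs whose weights have many different magnitudes. It does not settle the cases of constant unknown gains or of restricted graph families, such as unweighted strings. It also leaves open nonsmooth protocols of the aggregated form (4), and controllers with internal states other than the integrator $\dot z=Le$. Whether such controllers can restore a robust bound at order three is a natural next question.

On the positive side, our model contains no delays, actuator lags or drag. It would be valuable to know whether the margin in Lemma 2 can absorb some of these effects uniformly over all graphs.

## Appendix

### Proof of Theorem 7

Fix $\ell\in\mathcal L$ and let $\eta_i=\ell\xi_i$. Since $|\ell B|=1$, Lemma 2 gives
$$\dot\eta_i\le\gamma\big(-(L\eta)_i\big)+\bar d\,e^{-\lambda t},\qquad i\ge2 .$$
For the leader, $e_1=0$, and so $\eta_1\le\bar v$. Define
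$$m(t)=(1+q_2)\|\xi(0)\|e^{-\lambda_Ht}+\frac{2H\bar d}{\gamma_-}e^{-\lambda t},\qquad\bar\eta_i=\bar v+\Big(1+\frac{h_i}H\Big)m(t).$$
Then $\eta(0)\le\bar\eta(0)$, and $\eta_1\le\bar\eta_1$ at all times. For $i\geq2$, we have $(L\bar\eta)_i=m/H$. Using $\dot m\ge-\lambda_Hm$ and $0\le h_i\le H$, we get
$$\dot{\bar\eta}_i\ge-\frac{\gamma_-m}{2H}\ge-\frac{\gamma_-m}{H}+\bar d\,e^{-\lambda t}=\gamma\big(-(L\bar\eta)_i\big)+\bar d\,e^{-\lambda t}.$$

If $\max_j(\eta_j-\bar\eta_j)$ is positive, every maximizing index $i$ is a follower and satisfies $(L\eta)_i\ge(L\bar\eta)_i$. Since $\gamma$ is increasing, $\dot\eta_i\le\dot{\bar\eta}_i$ at such an index. The maximum therefore cannot become positive. Thus $\ell\xi_i\le\bar v+2m(t)$ for all $\ell\in\mathcal L$ and all $i$, and (10) gives (19). ∎

### Proof of Theorem 8

Let $b_i=1/m_i$ and $s_i=z_i+g_i-k_Im_iv_i$. Direct differentiation gives
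$$\dot s_i=-k_Is_i-k_I^2m_iv_i,\qquad\dot v_i=b_if\big((L\xi)_i\big)+b_is_i+k_Iv_i .$$
The second equation is (18) with $d_i=b_is_i+k_Iv_i$.

Let $C$ be the constant in (19), and take $c=\min\{\gamma_-/2,\,1/(8\kappa C)\}$. Then $\lambda:=k_I/2\le\lambda_H$. Fix $T>0$, and let $X=\max_{0\le t\le T}e^{\lambda t}\|\xi(t)\|$. Solving the equation for $s_i$ gives
$$|s_i(t)|\le(\|g\|+3k_IX)e^{-\lambda t},\qquad0\le t\le T .$$
Hence $|d_i(t)|\le\bar d\,e^{-\lambda t}$ on $[0,T]$, with $\bar d=\kappa\|g\|+4\kappa k_IX$. Theorem 7, applied on this interval with $\bar v=0$, yields
$$X\le C\big(\|\xi(0)\|+\kappa H\|g\|\big)+4\kappa CHk_IX .$$
The last term is at most $X/2$. Since $T$ was arbitrary, the claim follows with $C'=2\kappa C$. ∎
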